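# A Golden Ratio Algorithm With a Random Backward Inertial Step, and the Price of Deterministic Adaptivity in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J20, 65K15, 68Q25, 90C26

**Keywords:** Variational inequalities; Nonconvex optimization; Adaptive stepsizes; Oracle complexity

**Abstract.** We ask whether a method that sees gradients, but no function values, can adapt to the local smoothness of a nonconvex objective. Difficulty is measured by the integral $K$, over the objective levels, of a slowly varying bound on the local Lipschitz constant of the gradient. This integral can be exponentially smaller than the usual product $L(f(x_0)-\inf f)$. We propose a golden ratio algorithm with one projection per iteration and one operator evaluation, made at a random backward inertial point. For objectives that are bounded below and have a known bound on the gradient norm, its complexity is governed by $K$, with high probability and up to logarithmic terms. Randomization is necessary. On a normalized class of unconstrained problems, and at any fixed accuracy below $1/3$, the best deterministic gradient-only method needs $K^{(1/2+o(1))\log_2K}$ evaluations in every dimension, while our algorithm needs $O(K\log K)$. The same algorithm converges weakly for quasi-monotone variational inequalities with a Minty solution, provided that the operator is Lipschitz on bounded sets, does not vanish, and has a weakly lower semicontinuous norm.

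## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H\ne\{0\}$, and let $\mathcal P$ be a continuous operator on $H$. The variational inequality problem is to

$$\text{find } x\in C \text{ such that } \langle \mathcal Px,y-x\rangle\ge0\quad\forall y\in C. \tag{1}$$

If $\mathcal P=\nabla f$, its solutions are the stationary points of $f$ on $C$.

Malitsky's adaptive golden ratio algorithm [1] solves monotone instances of (1) with one projection and one operator evaluation per iteration. It needs no line search, because it estimates the local Lipschitz constant from consecutive operator values. Izuchukwu and Shehu [2] added a backward inertial step and treated quasi-monotone operators. Their method is

$$x_k=(1-\delta)y_k+\delta w_{k-1},\qquad w_k=x_k+\theta(x_k-x_{k-1}),\qquad y_{k+1}=P_C(w_k-\lambda_k\mathcal Py_k), \tag{2}$$

$$\lambda_k=\min\left\{\varrho\lambda_{k-1},\ \frac{\vartheta_{k-1}}{4\delta\lambda_{k-1}}\frac{\|y_k-y_{k-1}\|^2}{\|\mathcal Py_k-\mathcal Py_{k-1}\|^2},\ \bar\lambda\right\},\qquad \vartheta_k=\frac{\lambda_k}{\delta\lambda_{k-1}}, \tag{3}$$

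where $\delta\in(0,1)$, $\theta\in(-\frac12,0]$, $\vartheta_0=1$ and $\varrho=\delta(1+\delta)(1+\theta)\ge1$. They name nonconvex optimization as the next problem to study. Malitsky and Mishchenko [3] raised the same question for adaptive gradient descent.

Method (2)–(3) does not extend as it stands: Example 4.1 gives a polynomial objective on which it is attracted to a cycle of nonstationary points. We therefore consider the question behind it. *Can any method that sees only operator values adapt to local Lipschitz constants on nonconvex problems?* We show that deterministic methods pay a superpolynomial price for this, and that a random backward inertial step reduces the price to a logarithm.

### Related results

The parameter range and stepsize rule of the golden ratio algorithm were improved in [4,5], under monotonicity or a weak Minty condition. For nonconvex minimization, the line-search-free method of Lan, Li and Xu [6] estimates curvature from function values. Methods of AdaGrad type [7,8] converge without function values, but their bounds involve the global Lipschitz constant. We know of no earlier gradient-only method with a nonconvex guarantee in terms of an integrated local constant.

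Randomization is known to help gradient-only methods. For a known global constant in one dimension, Chewi, Bubeck and Salim [9] proved a quadratic gap between deterministic and randomized complexity. Jordan et al. [10] proved impossibility results for deterministic methods on nonsmooth functions.

We use several ideas from elsewhere. Estimating a function difference by the gradient at a random point of a segment comes from nonsmooth optimization [11,12]. Increasing a stepsize in proportion to past gains resembles coin betting [13]. Our lower bound starts from the constant-gradient adversary used in [9], and its counting lemma follows the induction behind Pajor's form of the Sauer–Shelah lemma [14]. The matching upper bound adapts the recursive construction of universal trees [15,16].

### Our contributions

Suppose that $\|\nabla f\|\le G$ on $C$, and that $\ell(t)$ is a slowly varying bound on the Lipschitz constant of $\nabla f$ at points of level $t$ (Definition 2.3).

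- We propose a golden ratio algorithm with a random backward inertial step. If $f$ is bounded below and $G$ is known, then with high probability the sum of its squared residuals is bounded by $\int\ell$, up to logarithmic terms (Theorem 3.6). The algorithm is not given $\ell$.
- We determine the complexity of deterministic gradient-only methods on a normalized class with $\int\ell\le K$. At any fixed accuracy below $1/3$ it is $K^{(1/2+o(1))\log_2K}$ (Theorem 3.11). Our algorithm needs $O(K\log K)$ evaluations, which is optimal up to the logarithm (Example 4.2).
- For bounded Lipschitz gradients of functions bounded below, the residuals are almost surely square summable, even when no constant of the problem is known (Theorem 3.5).
- The algorithm retains, for every realization, the weak and strong convergence proved in [2], under the same hypotheses on the problem (Theorem 3.7).

### Organization

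Section 2 contains definitions and tools. Section 3 presents the algorithm, its analysis and the deterministic complexity. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

The operator $\mathcal P$ is *quasi-monotone* if $\langle\mathcal Px,y-x\rangle>0$ implies $\langle\mathcal Py,y-x\rangle\ge0$. It is *strongly pseudo-monotone* if, for some $\mu>0$, $\langle\mathcal Px,y-x\rangle\ge0$ implies $\langle\mathcal Py,y-x\rangle\ge\mu\|y-x\|^2$. The set of Minty solutions is

$$S_D=\{x\in C:\langle\mathcal Py,y-x\rangle\ge0\ \ \forall y\in C\}.$$

For a fixed $\bar\lambda>0$ we use the residual

$$\mathcal R(x)=\|x-P_C(x-\bar\lambda\mathcal Px)\|/\bar\lambda .$$

It vanishes exactly at the solutions of (1), and equals $\|\mathcal Px\|$ when $C=H$. We write $t_+=\max\{t,0\}$ and $\ln^+t=(\ln t)_+$.

**Lemma 2.1** (standard; see [17] for (ii)).

(i) The maps $P_C$ and $I-P_C$ are nonexpansive, and $\langle z-P_Cz,y-P_Cz\rangle\le0$ for $z\in H$, $y\in C$.

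(ii) For $x\in C$ and $g\in H$, the function $t\mapsto\|x-P_C(x-tg)\|/t$ is nonincreasing on $(0,\infty)$.

**Lemma 2.2.**

(i) (Opial [18].) Let $\emptyset\ne S\subset H$. If $\lim\|x_k-x\|$ exists for every $x\in S$ and all weak cluster points of $\{x_k\}$ lie in $S$, then $\{x_k\}$ converges weakly to a point of $S$.

(ii) (Ville's inequality.) A nonnegative supermartingale that starts at $1$ ever exceeds $e^h$ with probability at most $e^{-h}$.

**Definition 2.3.** Let $\mathcal P=\nabla f$ and $\|\mathcal Px\|\le G$ on $C$, where $G>0$. A function $\ell:\mathbb R\to(0,\infty)$ is a *profile* of $f$ if $G^2/\ell$ is $1$-Lipschitz and

$$\|\mathcal Py-\mathcal Px\|\le\ell(f(x))\,\|y-x\|\qquad\forall x,y\in C. \tag{4}$$

A global Lipschitz constant is a profile, and so is the maximum of a profile and a constant. Since $|(\ln\ell)'|=\ell\,|(1/\ell)'|\le\ell/G^2$ almost everywhere,

$$|\ln\ell(b)-\ln\ell(a)|\le\frac1{G^2}\int_a^b\ell(t)\,dt\qquad(a\le b). \tag{5}$$

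Although (4) involves all $y\in C$, it follows from a local bound.

**Lemma 2.4.** Let $\mathcal P=\nabla f$ be Lipschitz with $\|\mathcal Px\|\le G$ on $C$. Suppose that $\|\nabla^2f(x)\|\le\ell_1(f(x))$ for all $x\in C$ (almost all, if $H=\mathbb R$), where $G^2/\ell_1$ is positive and $1$-Lipschitz. Then $4\ell_1$ is a profile.

**Proof.** Put $a=\ell_1(f(x))$. If $\|y-x\|\le G/(2a)$, then $|f-f(x)|\le G^2/(2a)$ on the segment $[x,y]$. Hence $\ell_1(f)\le2a$ there, and $\|\mathcal Py-\mathcal Px\|\le2a\|y-x\|$. Otherwise $\|\mathcal Py-\mathcal Px\|\le2G\le4a\|y-x\|$. □

## 3. Main results

### 3.1. Proposed algorithm

Fix $\delta\in(0,1)$, $\rho>1$ and $\eta>0$ such that

$$120\eta\le1-\delta,\qquad \frac{\rho(1+\rho)}{2\delta}+200\eta<1+\delta. \tag{6}$$

These conditions force $\delta>\frac{\sqrt5-1}2$ and $\rho<2$. One choice is $\delta=4/5$, $\rho=11/10$, $\eta=1/600$. We have not optimized the constants.

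---

**Algorithm 1** (Golden ratio algorithm with a random backward inertial step)

1. Choose $x_0=y_0=w_0\in C$, $0<\lambda_0\le\bar\lambda$ and numbers $\gamma_k\ge0$. Set $k=0$.

2. Draw $\theta_{k+1}$ uniformly from $[-1,0]$, independently of the past, and compute

$$\begin{cases}y_{k+1}=P_C(x_k-\lambda_k\mathcal Pw_k),\\ x_{k+1}=(1-\delta)y_{k+1}+\delta x_k,\\ w_{k+1}=y_{k+1}+\theta_{k+1}(y_{k+1}-y_k).\end{cases} \tag{7}$$

3. With $u_k=(x_k-y_{k+1})/\lambda_k$, set

$$\lambda_{k+1}=\min\left\{\rho\lambda_k,\ (1+\gamma_k\|u_k\|^2)\lambda_k,\ \eta\,\frac{\|w_{k+1}-x_{k+1}\|+\|x_{k+1}-w_k\|}{\|\mathcal Pw_{k+1}-\mathcal Pw_k\|},\ \bar\lambda\right\}. \tag{8}$$

The third entry is omitted if its denominator is zero.

4. Increase $k$ by one and return to Step 2.

---

**Remark 3.1.** All iterates lie in $C$. Each iteration uses one projection, one new operator value and no function value. The method differs from (2)–(3) in two essential ways. The operator is evaluated at the backward inertial point, which is random. Also, the stepsize grows in proportion to $\lambda_k\|u_k\|^2$, which measures the predicted decrease of the objective.

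We write

$$g_k=\mathcal Pw_k,\qquad d_k=x_k-y_{k+1}=\lambda_ku_k,\qquad s_k=y_{k+1}-y_k,\qquad q_k=\lambda_k\|u_k\|^2,$$

and $\hat d_k=\max\{\|d_k\|,\|d_{k-1}\|,\|d_{k-2}\|\}$. For $k<0$ put $x_k=y_k=w_k=x_0$, $\lambda_k=\lambda_0$ and $u_k=0$. From (7) and Lemma 2.1(i),

$$x_{k+1}=x_k-(1-\delta)d_k,\qquad x_k-y_k=\delta d_{k-1},\qquad s_k=\delta d_{k-1}-d_k, \tag{9}$$

$$\|u_k\|\le\|g_k\|,\qquad\langle u_k-g_k,y-y_{k+1}\rangle\le0\quad\forall y\in C,\ k\ge0. \tag{10}$$

**Lemma 3.2.** For every realization:

(i) $\|x_k-w_k\|\le\max\{\|d_{k-1}\|,\|d_{k-2}\|\}$ and $\lambda_{k+1}\|g_{k+1}-g_k\|\le\frac52\eta\,\hat d_k$.

(ii) $\sum_{k<N}\mathcal R(w_k)^2\le6\sum_{k<N}\|u_k\|^2$, where the sums start at $k=0$.

(iii) If $\mathcal P$ is $L$-Lipschitz on a set containing all $w_k$, then $\lambda_k\ge\min\{\lambda_0,\eta/L\}$.

**Proof.** (i) The point $w_k$ lies on the segment $[y_{k-1},y_k]$. Moreover $x_k-y_k=\delta d_{k-1}$ and $x_k-y_{k-1}=\delta d_{k-2}-(1-\delta)d_{k-1}$. This gives the first bound. By (9), the numerator in (8) is then at most $(3-\delta)\hat d_k\le\frac52\hat d_k$.

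(ii) Let $\Lambda=\max\{\lambda_k,\lambda_{k-1},\lambda_{k-2}\}\le\bar\lambda$. Lemma 2.1 and part (i) give

$$\mathcal R(w_k)\le\frac{\|w_k-P_C(w_k-\Lambda g_k)\|}\Lambda\le\frac{\|w_k-x_k\|+\|x_k-P_C(x_k-\Lambda g_k)\|}\Lambda\le\max\{\|u_{k-1}\|,\|u_{k-2}\|\}+\|u_k\|.$$

Now square and sum.

(iii) The third entry of (8) is at least $\eta/L$, and the other entries are at least $\lambda_k$. □

### 3.2. Nonconvex optimization

**Assumption 3.3.** The operator is $\mathcal P=\nabla f$, where $f$ is continuously differentiable, $f_*:=\inf_Cf>-\infty$, and $\|\mathcal Px\|\le G$ for all $x\in C$.

The last two conditions hold whenever $C$ is bounded and $\nabla f$ is Lipschitz on $C$.

Let $\mathcal F_k$ be the $\sigma$-field generated by $\theta_1,\dots,\theta_k$. Then $g_k$, $\lambda_k$, $y_{k+1}$ and $x_{k+1}$ are $\mathcal F_k$-measurable. Put

$$e_k=\|g_{k+1}-g_k\|\,\|s_k\|,\qquad \bar e_k=\mathbb E[e_k\mid\mathcal F_k].$$

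Under Assumption 3.3, (10) gives $\|d_k\|\le G\lambda_k$ and $q_k\le G^2\lambda_k$. Hence

$$0\le e_k\le4G^2\max\{\lambda_k,\lambda_{k-1}\}. \tag{11}$$

The next estimate takes the place of a descent lemma. It uses no Lipschitz constant.

**Lemma 3.4.** Let Assumption 3.3 hold, let $0\le j\le k$, and suppose that $\gamma_i\le\gamma$ for $i\ge j$. Put

$$Q_{j,k}=\sum_{i=j}^{k-1}q_i,\qquad W_{j,k}=\lambda_j+\gamma Q_{j,k},\qquad E_{j,k}=\sum_{i=j+2}^{k-1}(\bar e_i-2e_i).$$

Then $\lambda_i\le W_{j,k}$ for $j\le i\le k$, and almost surely

$$f(x_k)-f(x_j)\le-\frac{1-\delta}2Q_{j,k}+53G^2W_{j,k}+E_{j,k}. \tag{12}$$

**Proof.** Write $Q$ and $W$ for $Q_{j,k}$ and $W_{j,k}$, and let $D_i=(\lambda_{i-1}-\lambda_i)_+$. By (8), $\lambda_{i+1}-\lambda_i\le\gamma q_i$ for $i\geq j$. Therefore

$$\max_{j\le i\le k}\lambda_i\le W,\qquad\sum_{i=j+1}^kD_i\le W. \tag{13}$$

If $k\le j+1$, then (12) holds because $f(x_k)-f(x_j)$ and $Q$ are both at most $G^2W$. Let $k\ge j+2$.

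Given $\mathcal F_i$, the point $w_{i+1}$ is uniform on $[y_i,y_{i+1}]$. Using (10) with $y=y_i$, we get

$$f(y_{i+1})-f(y_i)=\mathbb E[\langle g_{i+1},s_i\rangle\mid\mathcal F_i]\le\langle g_i,s_i\rangle+\bar e_i\le\langle u_i,s_i\rangle+\bar e_i .$$

By (9) and $\lambda_{i-1}\le\lambda_i+D_i$,

$$\langle u_i,s_i\rangle=\delta\lambda_{i-1}\langle u_i,u_{i-1}\rangle-q_i\le\frac\delta2q_{i-1}-\Big(1-\frac\delta2\Big)q_i+\frac{G^2}2D_i .$$

Sum over $j+2\le i\le k-1$, and use (13) together with $q_j+q_{j+1}\le2G^2W$:

$$f(y_k)-f(y_{j+2})\le-(1-\delta)Q+\frac52G^2W+\sum_{i=j+2}^{k-1}\bar e_i .$$

Since $\|x_k-y_k\|\le GW$ and $\|y_{j+2}-x_j\|\le\frac32GW$, it follows that

$$f(x_k)-f(x_j)\le-(1-\delta)Q+5G^2W+\sum_{i=j+2}^{k-1}\bar e_i . \tag{14}$$

It remains to bound the observed errors $e_i$. Let $\Lambda=\max\{\lambda_i,\lambda_{i-1},\lambda_{i-2}\}$.

**Case I:** $\lambda_{i+1}\le\Lambda/2$. Then $D_{i-1}+D_i+D_{i+1}\ge\Lambda/2$, so (11) gives $e_i\le8G^2(D_{i-1}+D_i+D_{i+1})$.

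**Case II:** $\lambda_{i+1}>\Lambda/2$. By Lemma 3.2(i) and $\|s_i\|\le2\hat d_i$,

$$e_i\le10\eta\,\hat d_i^{\,2}/\Lambda\le10\eta(q_i+q_{i-1}+q_{i-2}).$$

Consequently $\sum_{i=j+2}^{k-1}e_i\le30\eta Q+24G^2W$. Substituting $\bar e_i=2e_i+(\bar e_i-2e_i)$ in (14) and using $120\eta\le1-\delta$ proves (12). □

**Theorem 3.5.** Let Assumption 3.3 hold, and let $\mathcal P$ be $L$-Lipschitz on $C$. Suppose that $\gamma_kG^2\le(1-\delta)/212$ for all large $k$, as happens whenever $\gamma_k\to0$. Then almost surely $\sum_k\mathcal R(w_k)^2<\infty$, and every strong cluster point of $\{w_k\}$ solves (1). If the condition on $\gamma_k$ holds for all $k$, then

$$\mathbb E\sum_{k\ge0}\mathcal R(w_k)^2\le\frac{24}{1-\delta}\max\Big\{\frac1{\lambda_0},\frac L\eta\Big\}\big(f(x_0)-f_*+53G^2\lambda_0\big).$$

**Proof.** Suppose that the condition holds from index $j$ on, and take $\gamma=(1-\delta)/(212G^2)$ in Lemma 3.4. For fixed $k$ all terms of (12) are bounded, and $\mathbb EE_{j,k}\le0$. Hence

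$$\frac{1-\delta}4\,\mathbb EQ_{j,k}\le\mathbb E\big[f(x_j)-f_*+53G^2\lambda_j\big]<\infty .$$

Let $k\to\infty$ and apply Lemma 3.2(ii) and (iii). The claim about cluster points follows from the continuity of $\mathcal R$. □

We now replace the global constant by a profile.

**Theorem 3.6.** Let Assumption 3.3 hold. Fix an integer $N\ge1$ and $\beta\in(0,1)$, and put $h=\ln(N^2/\beta)$. Run Algorithm 1 with $\gamma_k\equiv\gamma$, where

$$0<\gamma G^2\le\min\Big\{\rho-1,\ \eta,\ \frac{1-\delta}{4(53+16h)}\Big\}. \tag{15}$$

With probability at least $1-\beta$, every profile $\ell\ge1/\bar\lambda$ of $f$ satisfies

$$\sum_{k=0}^{N-1}\mathcal R(w_k)^2\le\frac{144}{(1-\delta)\gamma G^2}\int_{f_*}^{f(x_0)+\lambda_0/\gamma}\ell(t)\,dt+\frac{12}\gamma\ln^+\frac{\gamma G^2\bar\lambda}{\lambda_0}. \tag{16}$$

For the largest $\gamma$ allowed by (15), $1/(\gamma G^2)=O(1+\ln(N/\beta))$.

**Proof.** *Step 1: a descent estimate on all time intervals.* Fix integers $j,m\in[0,N)$ and put $b=2^{m+2}G^2\lambda_j$. For $i\ge j+2$, let $\chi_i$ be the indicator of the event $\max\{\lambda_i,\lambda_{i-1}\}\le2^m\lambda_j$. It is $\mathcal F_i$-measurable, and $\chi_ie_i\le b$ by (11). Since $\exp(-t)\le1-t/2$ on $[0,1]$,

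$$\mathbb E[\exp(-\chi_ie_i/b)\mid\mathcal F_i]\le\exp\big(-\chi_i\bar e_i/(2b)\big).$$

Thus $\exp\big(\frac1{2b}\sum_{i=j+2}^{k-1}\chi_i(\bar e_i-2e_i)\big)$ is a supermartingale in $k\geq j+2$ that starts at $1$. By Lemma 2.2(ii), with probability at least $1-\beta$ none of these $N^2$ processes exceeds $e^h$. We work on that event.

Given $j<k\le N$, take the least $m\ge0$ with $\max_{j\le i<k}\lambda_i\le2^m\lambda_j$. Then $m<N$ because $\rho<2$. Also $2^m\lambda_j\le2W_{j,k}$, and $\chi_i=1$ for $j+2\le i<k$. Hence $E_{j,k}\le2bh\le16hG^2W_{j,k}$. With $c=(1-\delta)/4$, (12) and (15) give

$$f(x_k)+cQ_{j,k}\le f(x_j)+\lambda_j/\gamma\qquad(0\le j\le k\le N). \tag{17}$$

*Step 2: a decreasing sequence of levels.* Define $M_j=\max_{j\le k\le N}\{f(x_k)+cQ_{j,k}\}$. By this definition and (17),

$$f(x_j)\le M_j\le f(x_j)+\lambda_j/\gamma,\qquad M_j-M_{j+1}\ge cq_j. \tag{18}$$

Put $\kappa=\gamma G^2/2$. We claim that, for $k<N$,

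$$\lambda_{k+1}\ell(M_{k+1})<\kappa\quad\Longrightarrow\quad\lambda_{k+1}=(1+\gamma\|u_k\|^2)\lambda_k. \tag{19}$$

By (15), the second entry of (8) does not exceed the first. The third entry is at least $\eta/\ell(f(x_{k+1}))$ by (4), and so is the fourth because $\ell\ge1/\bar\lambda$. If the conclusion of (19) fails, we therefore have $\lambda_{k+1}\ge\eta/\ell(f(x_{k+1}))$. Since $G^2/\ell$ is $1$-Lipschitz, (18) and (15) then yield

$$\frac1{\ell(M_{k+1})}\le\frac{\lambda_{k+1}}\eta+\frac{\lambda_{k+1}}{\gamma G^2}\le\frac{\lambda_{k+1}}\kappa .$$

This proves (19).

*Step 3: summation.* Let

$$J_k=\int_{M_{k+1}}^{M_k}\ell(t)\,dt,\qquad\phi_k=\ln^+\frac\kappa{\lambda_k\ell(M_k)} .$$

**Case I:** $\phi_{k+1}>0$. By (19), (5) and $\gamma\|u_k\|^2\le1$,

$$\phi_{k+1}\le\phi_k-\ln(1+\gamma\|u_k\|^2)+\frac{J_k}{G^2}\le\phi_k-\frac\gamma2\|u_k\|^2+\frac{J_k}{G^2}.$$

**Case II:** $\phi_{k+1}=0$. For $M_{k+1}\le t\le M_{k+1}+cq_k$,

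$$\frac1{\ell(t)}\le\frac{\lambda_{k+1}}\kappa+\frac{cq_k}{G^2}\le\frac{3\lambda_k}\kappa .$$

By (18) this interval lies in $[M_{k+1},M_k]$. Hence $J_k\ge c\gamma G^2\|u_k\|^2/6$.

In both cases,

$$\gamma\|u_k\|^2\le2(\phi_k-\phi_{k+1})+\frac{6J_k}{cG^2}.$$

Sum over $k<N$. We have $M_N\ge f_*$, $M_0\le f(x_0)+\lambda_0/\gamma$ and $\phi_0\le\ln^+(\gamma G^2\bar\lambda/\lambda_0)$. Lemma 3.2(ii) now gives (16). □

### 3.3. Weak and strong convergence for variational inequalities

Here $\mathcal P$ need not be a gradient or bounded, and the numbers $\gamma_k\ge0$ are arbitrary.

**Theorem 3.7.** Suppose that $S_D\ne\emptyset$ and that $\mathcal P$ is Lipschitz on bounded subsets of $C$. For every realization of Algorithm 1:

(i) The iterates are bounded and $\sum_k\mathcal R(w_k)^2<\infty$.

(ii) The sequence $\{x_k\}$ converges weakly to a point of $S_D$ if $\mathcal P$ is quasi-monotone on $H$, does not vanish on $C$, and $\|\mathcal P(\cdot)\|$ is weakly sequentially lower semicontinuous on $C$.

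(iii) It converges strongly to a point of $S_D$ if $\mathcal P$ is strongly pseudo-monotone on $C$.

**Proof.** We adapt the energy argument of [1,2] to the delayed evaluation point. Let $x^*\in S_D$ and $k\ge2$. By (10) and the definition of $S_D$,

$$\langle u_k,y_{k+1}-x^*\rangle\ge\langle g_k,y_{k+1}-w_k\rangle=\langle g_k,s_k+|\theta_k|s_{k-1}\rangle .$$

With (9), this gives

$$\frac{\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2}{1-\delta}\le-(1+\delta)\|d_k\|^2-2\lambda_k\langle g_k,s_k+|\theta_k|s_{k-1}\rangle. \tag{20}$$

Let $j\in\{k-1,k\}$. Apply (10) at index $j-1$ with $y=y_{j+1}$, and note that

$$-\langle d_{j-1},s_j\rangle=\langle d_{j-1},d_j\rangle-\delta\|d_{j-1}\|^2\le\frac{\|d_j\|^2}{4\delta}.$$

We obtain

$$-2\lambda_k\langle g_k,s_j\rangle\le\frac{\rho^{k-j+1}}{2\delta}\|d_j\|^2+2\lambda_k\|g_k-g_{j-1}\|\,\|s_j\| .$$

Put $m=\max_{k-4\le i\le k}\|d_i\|$. By Lemma 3.2(i), the last term is at most $10\eta m^2$ for $j=k$, and at most $30\eta m^2$ for $j=k-1$. The right side of (20) is therefore at most

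$$-\Big(1+\delta-\frac\rho{2\delta}\Big)\|d_k\|^2+\frac{\rho^2}{2\delta}\|d_{k-1}\|^2+40\eta\sum_{i=k-4}^k\|d_i\|^2 .$$

Summing and using (6), we find that $\{x_k\}$ is bounded and $\sum\|d_k\|^2<\infty$. The positive increments of $\|x_k-x^*\|^2$ are then summable, so this sequence converges. Lemma 3.2 gives $x_k-w_k\to0$, $\inf\lambda_k>0$, $\sum\|u_k\|^2<\infty$, and (i).

The sequence $\{g_k\}$ is bounded, $u_k\to0$ and $y_{k+1}-w_k\to0$. So (10) implies

$$\liminf_k\,\langle g_k,y-w_k\rangle\ge0\qquad\forall y\in C. \tag{21}$$

For (ii) we use the perturbation argument of [19,2]. Suppose that $w_k\rightharpoonup w$ along a subsequence. Along it, $\liminf\|g_k\|\ge\|\mathcal Pw\|>0$. Given $y\in C$, (21) provides $t_k\to0$ such that $z_k=y+t_kg_k$ satisfies $\langle g_k,z_k-w_k\rangle>0$ for large $k$. Quasi-monotonicity gives $\langle\mathcal Pz_k,z_k-w_k\rangle\ge0$. In the limit, $\langle\mathcal Py,y-w\rangle\ge0$. Thus $w\in S_D$, and Lemma 2.2(i) applies.

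For (iii), the point $x^*$ solves (1) by continuity of $\mathcal P$. Hence $\mu\|w_k-x^*\|^2\le\langle g_k,w_k-x^*\rangle$, and (21) with $y=x^*$ gives the result. □

### 3.4. The complexity of deterministic methods

Let $C=H$, $x_0=0$ and $G=1$. For $K\ge2$, let $\mathcal A(K)$ be the class of continuously differentiable $f:H\to[0,\infty)$ that satisfy $f(0)\le1$ and $\|\nabla f\|\le1$ and have a profile $\ell\ge1$ with

$$\int_0^2\ell(t)\,dt\le K .$$

A *deterministic gradient-only method* chooses points $z_1,z_2,\dots$, each as an arbitrary function of $K$, $\varepsilon$ and the gradients at the earlier points. Let $T(K,\varepsilon)$ be the least $N$ for which some such method guarantees $\min_{i\le N}\|\nabla f(z_i)\|\le\varepsilon$ for all $f\in\mathcal A(K)$.

For the lower bound, we show that the query set must contain a distorted copy of each of many Cantor-type sets. Fix an integer $N\ge1$ and a number $B>4N^2$. For a finite set $I$ of positive integers, define *copies of $I$* in $\mathbb R$ recursively. A copy of $\emptyset$ is a single point. If $i=\min I$, a copy of $I$ is a union $S'\cup S''$ of two copies of $I\setminus\{i\}$ such that

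$$\min S''-\max S'\ge\tfrac12B^{-i},\qquad\operatorname{diam}(S'\cup S'')\le2NB^{-i}. \tag{22}$$

**Lemma 3.8.** A nonempty set $X\subset\mathbb R$ with $|X|\le N$ contains copies of at most $|X|$ different sets $I$.

**Proof.** Let $\mathcal I(X)$ be the family of these sets. We use induction on $|X|$. If $|X|=1$, then $\mathcal I(X)=\{\emptyset\}$. Otherwise split $X$ into $X_1$ and $X_2$ at a longest gap between consecutive points, and let $\Gamma$ be the length of that gap.

Suppose that a copy $S'\cup S''$ of $I$ meets both parts, and let $i=\min I$. By (22), $\Gamma\le2NB^{-i}$ and $\frac12B^{-i}\le N\Gamma$. Since $B>4N^2$, these inequalities determine $i$. They also give

$$\operatorname{diam}S',\ \operatorname{diam}S''\le2NB^{-i-1}<\Gamma .$$

So $S'$ lies in one part and $S''$ in the other, and $I\setminus\{i\}\in\mathcal I(X_1)\cap\mathcal I(X_2)$. Therefore

$$|\mathcal I(X)|\le|\mathcal I(X_1)\cup\mathcal I(X_2)|+|\mathcal I(X_1)\cap\mathcal I(X_2)|=|\mathcal I(X_1)|+|\mathcal I(X_2)|\le|X|.\qquad\square$$

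**Lemma 3.9.** If $n\ge1$ is an integer, $K\ge47(n+1)^32^n$ and $\varepsilon<1/3$, then $T(K,\varepsilon)\ge2^{n(n+1)/2}-1$.

**Proof.** It suffices to treat $H=\mathbb R$, since in general we can use functions of one coordinate. Put $N=2^{n(n+1)/2}-1$ and $B=4(N+1)^2$, so that $\ln B\le(n+1)^2$.

Answer the first $N-1$ queries of a given method with $-1/3$. Let $X$ consist of $0$ and the positive query points. We construct $f\in\mathcal A(K)$ with $f'=-1/3$ on $X\cup(-\infty,0]$.

*Step 1: a missing pattern.* Set $i_0=0$. There are $N+1$ sets $I=\{i_1<\dots<i_n\}$ with

$$1\le i_{j+1}-i_j\le2^{n-j}\qquad(0\le j<n). \tag{23}$$

By Lemma 3.8, one of them has no copy in $X$. Fix it, and put $i_{n+1}=i_n+1$, so that (23) also holds for $j=n$. For $0\le j\le n$ define

$$Z_j=\Big\{\sum_{t=1}^j\sigma_tB^{-i_t}:\sigma_t\in\{0,1\}\Big\},\qquad b_j=\sum_{t=j+1}^{n+1}B^{-i_t}\le2B^{-i_{j+1}} .$$

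Call the $2^j$ intervals $[z,z+b_j]$, $z\in Z_j$, the *blocks of generation $j$*. A block of generation $j-1$ has a block of generation $j$ at each end. These two blocks are at least $\frac12B^{-i_j}$ apart.

*Step 2: a path that stays positive.* Define a continuous function $\psi$ on $[0,\max X]$ from left to right, with $\psi(0)=1$. Let $[t,t+h]$ be a gap between consecutive points of $X$. Give $\psi$ slope $+1$ on this gap if $[\psi(t)-h,\psi(t)]$ contains a block of generation $n$, and slope $-1$ otherwise. In the first case call the gap *rising*.

A *crossing* of a block $[a,a']$ is an interval $[\tau,\tau']$ such that $\psi(\tau)=a'$, $\psi(\tau')=a$ and $a\le\psi\le a'$ on $[\tau,\tau']$. We claim that each crossing of a block of generation $j$ contains a copy of $\{i_{j+1},\dots,i_n\}$ made of points of $X$.

For $j=n$, the crossing cannot lie inside one gap, by the rule defining $\psi$. So it contains a point of $X$.

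Now assume the claim for $j$, and consider a crossing of a block of generation $j-1$. Its initial part, up to the first visit to the bottom of the upper sub-block, crosses that sub-block. Its final part, from the last visit to the top of the lower sub-block, crosses the lower sub-block. Since $\psi$ is $1$-Lipschitz, these two parts are at least $\frac12B^{-i_j}$ apart. The whole crossing consists of at most $N$ linear pieces, each of length at most $b_{j-1}\le2B^{-i_j}$. Thus (22) holds, and the claim follows.

The block of generation $0$ is $[0,b_0]$, with $b_0<1$. It has no crossing, because $X$ contains no copy of $I$. Hence $\psi>0$.

*Step 3: smoothing.* Define $F$ by $F(0)=1$ and the following rules.

- On $(-\infty,0]$ and on the gaps that are not rising, $F'=-1$.
- On a rising gap of length $h$, put $h'=\min\{h,1\}$ and $F'(x)=-1+\min\{c,\,8\operatorname{dist}(x,X)/h'\}$. Choose $c\in[2,4]$ so that $F'$ has integral $h$ over the gap. This is possible because the integral is below $h$ for $c=2$ and at least $h$ for $c=4$.
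- For $x\ge\max X$, put $F'(x)=-1+\min\{1,8(x-\max X)\}$.

Then $F'$ is Lipschitz with values in $[-1,3]$. On $X$ we have $F'=-1$ and $F=\psi$. The negative part of $F'$ has integral $h'/8$ over a rising gap, and $1/16$ over the final ray. Hence $F\ge-1/8$.

Let

$$\omega(v)=\min\big\{1,\max\{b_n,\operatorname{dist}(v,Z_n)\}\big\}.$$

On a rising gap $[t,t+h]$ we have $h\ge b_n$, $\operatorname{dist}(F(t),Z_n)\le h$ and $|F-F(t)|\le2h$. So $\omega(F)\le3h'$ there. It follows that $|F''|\le24/\omega(F)$ almost everywhere on $\mathbb R$.

Set $f=(F+1)/3$. Then $f\ge0$, $f(0)\le1$ and $|f'|\le1$, and $f'$ agrees with all the answers. By Lemma 2.4, $\ell(t)=32/\omega(3t-1)\ge1$ is a profile of $f$.

*Step 4: the integral of the profile.* Let $0\le j\le n$ and $B^{-i_{j+1}}\le r\le B^{-i_j}$. The blocks of generation $j$ cover $Z_n$ and have length at most $2r$. So the $r$-neighbourhood of $Z_n$ has measure at most $4r\,2^j$. Since $1/\omega=1+\int_\omega^1r^{-2}dr$, Fubini's theorem and (23) give

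$$\int_{-1}^5\frac{dv}{\omega(v)}\le6+\sum_{j=0}^n4\cdot2^j(i_{j+1}-i_j)\ln B\le6+4(n+1)^32^n .$$

Multiplying by $32/3$ gives $\int_0^2\ell\le47(n+1)^32^n\le K$. Thus $f\in\mathcal A(K)$, and the first $N-1$ queries all fail. □

**Lemma 3.10.** Let $K\ge2$, $0<\varepsilon\le1$ and $n=\lfloor14K/\varepsilon^2\rfloor+1$. Then

$$T(K,\varepsilon)\le(3K+2)\prod_{j=0}^{\lfloor\log_2n\rfloor}\frac{2n}{2^j}. \tag{24}$$

**Proof.** For an integer $a\ge0$, a *step of type $a$* is

$$x\mapsto x-h_a\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad h_a=\frac\varepsilon3\,2^{-a}.$$

We construct one sequence of types that succeeds for every $f\in\mathcal A(K)$. Fix such an $f$ with its profile $\ell$, and suppose that every gradient met has norm greater than $\varepsilon$.

*Step 1: safe steps.* Suppose that $f(x)\le U$ and $2^a\ge\ell(U)$. We claim that a step of type $a$ leads to $f\le U-\varepsilon h_a/2$. This is clear if $f(x)\le U-2h_a$, since $f$ is $1$-Lipschitz. Otherwise

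$$\frac1{\ell(f(x))}\ge\frac1{\ell(U)}-2h_a\ge\frac{h_a}\varepsilon ,$$

and (4) shows that $f$ decreases by at least $\varepsilon h_a-\ell(f(x))h_a^2/2\ge\varepsilon h_a/2$.

Put $U_0=1$. While $U_i\ge0$, let $a_i=\lceil\log_2\ell(U_i)\rceil$ and $U_{i+1}=U_i-\varepsilon h_{a_i}/2$. On $[U_{i+1},U_i]$ we have $\frac67\ell(U_i)\le\ell\le\frac65\ell(U_i)$. Hence $\ell$ has integral at least $\varepsilon^2/14$ over this interval. The first index $i_*$ with $U_{i_*}<0$ therefore satisfies $i_*\le n$. Set $a_{i_*}=-1$. Then $a_{i+1}\le a_i+1$ for all $i<i_*$, and:

(A) For $i<i_*$, a step of type $a_i$ turns $f\le U_i$ into $f\le U_{i+1}$.

(B) For $i\le i_*$, any step of type at least $a_i$ preserves $f\le U_i$. For $i=i_*$ this is vacuous.

*Step 2: a universal sequence.* Let $V(0,a)$ be the empty sequence. For $m\ge1$ define the concatenation

$$V(m,a)=V(\lfloor m/2\rfloor,a),\ \ a,\ \ V(m-1,a+1),\ \ V(\lfloor m/2\rfloor,a).$$

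All its entries are at least $a$.

*Claim.* Suppose that $i\le j\le\min\{i+m,i_*\}$, that $a_j\le a$, that $a_t\ge a$ for $i\le t<j$, and that $a_i=a$ if $i<j$. Then $V(m,a)$ turns $f\le U_i$ into $f\le U_j$.

We use induction on $m$. If $i=j$, apply (B). Otherwise let $t$ be the largest index in $[i,\min\{j,i+\lfloor m/2\rfloor\}]$ with $a_t\le a$. By induction, the first factor yields $f\le U_t$. If $t=j$, then (B) finishes the argument.

If $t<j$, then $a_t=a$, and the single step yields $f\le U_{t+1}$ by (A). Let $t'\le j$ be the first index after $t$ with $a_{t'}\le a$. Either $t'=t+1$ or $a_{t+1}=a+1$. In both cases the induction hypothesis applies to $V(m-1,a+1)$ and yields $f\le U_{t'}$. By the choice of $t$, we have $t'>i+\lfloor m/2\rfloor$, so $j-t'\le\lfloor m/2\rfloor$. The last factor therefore yields $f\le U_j$. This proves the claim.

*Step 3: the method.* Some point of $[0,2]$ has $\ell\le K$. By (5), $\ell(1)\le Ke^K$, so $a_0\le A:=\lceil3K\rceil$. Starting from $0$, run

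$$V(n,A),\ V(n,A-1),\ \dots,\ V(n,0).$$

Let $j_a$ be the first index $i$ with $a_i<a$. By the claim, $V(n,a)$ turns $f\le U_{j_{a+1}}$ into $f\le U_{j_a}$. Since $j_{A+1}=0$ and $j_0=i_*$, we end with $f<0$, which is impossible.

The length $v_m$ of $V(m,a)$ satisfies $v_0=0$ and $v_m=v_{m-1}+2v_{\lfloor m/2\rfloor}+1$. Hence $v_m+1\le2m(v_{\lfloor m/2\rfloor}+1)$, which gives (24). □

We can now compare deterministic and randomized methods.

**Theorem 3.11.** Let $H\ne\{0\}$ be any real Hilbert space.

(i) For each fixed $\varepsilon\in(0,1/3)$,

$$T(K,\varepsilon)=K^{(1/2+o(1))\log_2K}\qquad(K\to\infty).$$

(ii) Let $K\geq2$ and $\varepsilon,\beta\in(0,1)$. There is

$$N=O\Big(\frac K{\varepsilon^2}\ln\frac K{\varepsilon\beta}\Big)$$

with the following property. For every $f\in\mathcal A(K)$, Algorithm 1 with $\bar\lambda=1$, $\lambda_0=\gamma$ and the largest $\gamma$ allowed by (15) satisfies $\min_{k<N}\|\nabla f(w_k)\|\le\varepsilon$ with probability at least $1-\beta$. The implied constant depends only on $\delta$, $\rho$ and $\eta$.

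**Proof.** (i) The largest $n$ allowed in Lemma 3.9 is $(1-o(1))\log_2K$. Hence $\log_2T(K,\varepsilon)\ge(\frac12-o(1))(\log_2K)^2$. The base-two logarithm of the right side of (24) is $\frac12(\log_2K)^2+O(\log K)$.

(ii) For these parameters, (16) gives $\sum_{k<N}\|\nabla f(w_k)\|^2=O\big(K(1+\ln(N/\beta))\big)$. This is at most $N\varepsilon^2$ for some $N$ of the stated order. □

**Remark 3.12.** If $\ell$ is known, the steps of types $a_0,a_1,\dots$ in Lemma 3.10 succeed deterministically within $14K/\varepsilon^2+1$ evaluations. The superpolynomial cost in Theorem 3.11(i) is therefore the cost of adapting to an unknown profile. It applies to (2)–(3), to the methods of [1,3–5], and to deterministic AdaGrad, with or without restarts or gradient-based line searches.

## 4. Examples

**Example 4.1** (An attracting cycle for (2)–(3)). Fix any admissible $\delta$ and $\theta$, and any $\lambda_0=\bar\lambda>0$. We construct a polynomial on the disc $C=\{|z|\le2\}$ in $\mathbb R^2=\mathbb C$ for which (2)–(3) approaches a nonstationary cycle from an open set of initial points.

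Suppose first that $\lambda_k=\bar\lambda$, that the projection is inactive, and that $\bar\lambda\mathcal Py_k=\mu y_k$ for some $\mu\in\mathbb C$. Then (2) is a linear recursion in $(x_k,x_{k-1},y_k)$ with characteristic polynomial

$$p_\mu(\xi)=(\xi-1)(\xi-\theta)(\xi+\delta\mu)+(1-\delta)\mu\xi^2 .$$

Take $\xi=e^{2\pi\mathrm i/n}$. For large $n$, the equation $p_\mu(\xi)=0$ has a solution $\mu$ with $0<|\mu|<\frac12$. It gives the periodic orbit $y_k=\xi^k$, $x_k=(\xi+\delta\mu)\xi^{k-1}$, which lies in the interior of $C$.

For small $\nu>0$, two roots of $p_\nu$ are near $0$ and $\theta$, and the third is $1-\frac{1-\delta}{1-\theta}\nu+O(\nu^2)$. So all three lie in the open unit disc. By Hermite interpolation, there is a real polynomial $f$ with

$$\bar\lambda\nabla f(\xi^k)=\mu\xi^k,\qquad\bar\lambda\nabla^2f(\xi^k)=\nu I\qquad(0\le k<n).$$

For this $f$, the linearization along the orbit is constant, and its eigenvalues are the roots of $p_\nu$. Hence the orbit is asymptotically stable for the constant-step recursion.

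Near the orbit, $\bar\lambda\|\mathcal Py_k-\mathcal Py_{k-1}\|<\frac12\|y_k-y_{k-1}\|$. So (3) does return $\lambda_k=\bar\lambda$ at every step, and the projection stays inactive. Thus $\mathcal R(y_k)\to|\mu|/\bar\lambda>0$. In contrast, Theorem 3.5 applies to this problem from every starting point.

**Example 4.2** (A smoothed kink). For $0<b\le\frac13$ and $c\in[0,1]$, define $f$ on $\mathbb R$ by $f(c)=0$ and

$$f'(x)=\max\{-1,\min\{1,(x-c)/b\}\}.$$

The global Lipschitz constant is $1/b$. Lemma 2.4 with $\ell_1(t)=\max\{1,2/(|t|+b)\}$ shows that $f\in\mathcal A(K)$ for $K=8+8\ln(1+2/b)$. So $K$ can be exponentially smaller than the global constant.

Now choose $c$ uniformly among the $\lfloor1/(3b)\rfloor$ positive multiples of $3b$ in $[0,1]$. Until a query falls in $[c-b,c+b]$, every answer is $\pm1$. A deterministic method with $N$ queries can therefore reach this interval for fewer than $2^N$ values of $c$. By averaging, a randomized gradient-only method needs $\Omega(K)$ queries to find $|f'|<1$ with probability at least $\frac12$ on all these functions. For fixed $\varepsilon$ and fixed $\beta\le\frac12$, Theorem 3.11(ii) is thus optimal up to the factor $\ln K$.

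## 5. Conclusion

For nonconvex objectives with a known gradient bound, a golden ratio algorithm can adapt to local smoothness without function values, provided that its backward inertial step is random. On the class $\mathcal A(K)$, at fixed accuracy below $1/3$, no deterministic gradient-only method is efficient in the same sense: the optimal cost is $K^{(1/2+o(1))\log_2K}$, against $O(K\log K)$ for Algorithm 1. The randomization preserves the known convergence results for quasi-monotone problems.

The constants in (6) are conservative, and we make no claim about numerical performance. It remains open whether the logarithm in Theorem 3.11(ii) is necessary, and whether the bound of Theorem 3.6 can be attained without knowing $G$.
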